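# Approximate Message Passing from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate message passing (AMP) is a standard tool of high-dimensional inference because a scalar recursion, state evolution, predicts its output. However, this prediction has been proved only for special starting points, such as independent or spectral ones. We remove the restriction for AMP with $\pm1$ variables, Gaussian couplings of strength $\beta$, a planted signal of strength $J$, and arbitrary side information. For $\beta<1$ and $J<1$, with probability $1-e^{-cN}$, the iteration converges from all starting points simultaneously, including those chosen after seeing the data. The limit is unique and obeys state evolution, and the rate is geometric and independent of the dimension. In particular, the TAP equations of the Sherrington–Kirkpatrick model have exactly one solution for every $\beta<1$ and every given external field. Both thresholds are sharp. For bounded, smooth, nondecreasing denoisers with slope uniformly below one, we also prove that every run that has settled obeys state evolution.

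## Introduction

AMP grew out of the equations of Thouless, Anderson and Palmer (TAP) [19]. It is now used in compressed sensing [9], community detection [8], and diffusion-based sampling [10]. Its main guarantee, due to Bolthausen [3] and to Bayati and Montanari [2], is that the inputs to the denoiser are asymptotically Gaussian, with a mean and variance given by state evolution.

However, this guarantee assumes a starting point independent of the noise matrix, and other starts have required separate arguments. Such arguments exist for spectral initializations [18, 21]. There are also analyses of random initializations over a growing number of steps [16, 7]. They do not cover a warm start supplied by an arbitrary algorithm that has seen the same data. Nor do they exclude spurious fixed points or oscillations elsewhere in the state space.

The closest results concern the TAP free energy. Fan, Mei and Montanari [11] located its low-lying critical points for $\mathbb Z_2$ synchronization at large signal strength. Celentano, Fan and Mei [6] proved local convexity and local stability of AMP above the spectral threshold, and convergence from a spectral start at large signal strength. Celentano [5] proved local convexity near the standard AMP iterates, which extends the sampler of [10] to all $\beta<1$. A direct Lipschitz estimate does control all starting points, but for $J=0$ it stops at $\beta=1/3$. Global convexity is also obstructed, since at some magnetizations the Hessian has outlying eigenvalues of the wrong sign [13].

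We prove global convergence up to the sharp thresholds. To our knowledge, even uniqueness of the TAP solution was not known in this whole range. The proof counts approximate cycles of length two, following the first-moment approach of [4, 11, 14]. The main new step is a coordinatewise change of variables. It reduces the count to an inequality for $2\times2$ matrices, which holds for every monotone denoiser with slope below one.

## Globally Stable Approximate Message Passing

**AMP and its initialization.** For $u,v\in\mathbb R^N$ write $\langle u\rangle=\frac1N\sum_iu_i$, $\langle u,v\rangle=\langle uv\rangle$ and $\|u\|^2=\langle u^2\rangle$. Functions and products of vectors act coordinatewise. Let $A=(G+G^\top)/\sqrt{2N}$, where $G$ has independent standard Gaussian entries. Fix a signal $\theta\in\{\pm1\}^N$ and a field $h\in\mathbb R^N$. The iteration is

$$
m^{t+1}=\tanh\big(h+Wm^t-\beta^2(1-\|m^t\|^2)\,m^{t-1}\big),\qquad W=\beta A+\frac JN\theta\theta^\top. \tag{1}
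$$

For $J=0$, its fixed points solve the TAP equations of the Sherrington–Kirkpatrick model. For $J=\beta^2$, it is Bayes AMP for $\mathbb Z_2$ synchronization, with side information in $h$.

**Definition 1 (Global stability).** Iteration (1) is *$(C,c)$-globally stable* if there is $m^*$ such that $\|m^t-m^*\|\le Ce^{-ct}$ for all $t\ge0$ and all $m^{-1},m^0\in[-1,1]^N$.

In that case $m^*$ is the only fixed point.

**The mean and variance mapping.** Let $Z\sim\mathcal N(0,1)$ and $U_i(\mu,q)=\tanh(h_i+J\mu\theta_i+\beta\sqrt q\,Z)$. State evolution is the map

$$
S(\mu,q)=\frac1N\sum_i\big(\theta_i\,\mathbb EU_i,\ \mathbb EU_i^2\big)
$$

on $[-1,1]\times[0,1]$. For $\beta,J<1$ it has a unique fixed point $(\mu^*,q^*)$, by Lemma 5.

We say that an event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-e^{-cN}$ for all $N\ge N_0$. Here $c$ and $N_0$ depend only on the fixed scalar parameters of the statement.

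**One fixed point attracts every start.** Our main theorem shows that the $N$-dimensional iteration has no attractor other than the one described by $(\mu^*,q^*)$.

**Theorem 1 (Convergence from Every Initialization).** *Let $0<\beta<1$ and $0\le J<1$. There are $C,c>0$, depending only on $\beta$ and $J$, such that for every $h$ and $\theta$, iteration (1) is $(C,c)$-globally stable w.o.p. Moreover, for every $\eta>0$ and every choice of 1-Lipschitz functions $\phi_1,\dots,\phi_N$, w.o.p.*

$$
\Big|\frac1N\sum_i\big[\phi_i(m_i^*)-\mathbb E\,\phi_i(U_i(\mu^*,q^*))\big]\Big|\le\eta .
$$

*Proof sketch (details in Section A3).* A free energy of two consecutive iterates decreases along every run, so every run approaches a cycle of length at most two. A first-moment bound shows that all approximate cycles have Gaussian fields. State evolution then forces the two states of a cycle to be close. The same bound shows that the free energy is strongly convex near every approximate critical point. A degree count leaves one critical point, and the descent inequality gives the rate. ∎

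Hence, at every time $t$, every run is within $\eta+Ce^{-ct}$ of the state evolution prediction.

**General denoisers.** Fix $0<L<1$ and $\Lambda\ge1$. Call a $C^3$ function $f$ *admissible* if $0\le f'\le L$ and $|f|,|f''|,|f'''|\le\Lambda$. For admissible $f_1,\dots,f_N$, applied coordinatewise, AMP reads

$$
x^{t+1}=Af(x^t)-\langle f'(x^t)\rangle f(x^{t-1}). \tag{2}
$$

The map $s\mapsto(\frac1N\sum_i\mathbb Ef_i(sZ)^2)^{1/2}$ is $L$-Lipschitz on $[0,\infty)$, so it has a unique fixed point $s^*$. The next theorem replaces all assumptions on the start by a condition that can be checked during the run.

**Theorem 2 (Settled Runs Obey State Evolution).** *For every $\eta>0$ there is $\varepsilon=\varepsilon(\eta,L,\Lambda)>0$ with the following property. Fix 1-Lipschitz functions $\phi_1,\dots,\phi_N$. Then w.o.p., for every run of (2) and every $t\ge0$ with $\|x^{t+1}-x^{t-1}\|+\|x^{t+2}-x^t\|\le\varepsilon$,*

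$$
\|x^{t+1}-x^t\|\le\eta,\qquad\Big|\frac1N\sum_i\big[\phi_i(x_i^t)-\mathbb E\,\phi_i(s^*Z)\big]\Big|\le\eta .
$$

**Sharpness.** Neither threshold in Theorem 1 can be raised.

**Theorem 3 (Failure Above the Thresholds).** *Let $h=0$, and suppose that $\beta>1$ or $J>1$. With probability tending to one, iteration (1) is not $(C,c)$-globally stable for any $C,c>0$.*

**Scope of the assumptions.** The starting point may depend on $A$, but the field, signal and denoisers may not. For general denoisers we do not prove that every run settles. The boundary cases $\beta=1$ and $J=1$ are not covered.

## Conclusion

Below the thresholds $\beta=1$ and $J=1$, AMP for $\pm1$ variables needs no assumption on its initialization. Every run comes within $\eta$ of the unique TAP solution in $O(\log(1/\eta))$ steps. We leave open the case of non-Gaussian matrices, and the exact range of $\beta$ for a given nonzero field.

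# Appendix

Section A1 collects definitions and cited tools. Section A2 states the theorem on approximate cycles that underlies Theorems 1 and 2. Section A3 proves the theorems and then the supporting lemmata. Section A4 lists the references.

## A1 Background

Constants in $O(\cdot)$ do not depend on $N$ or on the tolerances being made small. Matrix norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are not normalized. For an $N\times k$ array, $\|X\|^2$ is the sum of the normalized squared norms of its columns. We use three known facts.

**(F1) Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. If a set of $N\times k$ arrays has Gaussian measure at least $1/2$, then the complement of its $\zeta$-neighborhood in $\|\cdot\|$ has measure at most $e^{-N\zeta^2/2}$. Also, $\|A\|_{\rm op}\le2+\zeta$ w.o.p. In deterministic estimates we assume $\|A\|_{\rm op}\le3$.

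**(F2) Sudakov–Fernique comparison [20].** Let $\Pi$ be an orthogonal projection, $a$ a deterministic function bounded above, and $g\sim\mathcal N(0,I_N)$. Then

$$
\mathbb E\sup_{\|v\|=1}\big[\pm\langle\Pi v,A\Pi v\rangle+a(v)\big]\le\mathbb E\sup_{\|v\|=1}\big[2\|\Pi v\|\langle g,\Pi v\rangle+a(v)\big].
$$

The comparison applies because, for $u,w$ in the range of $\Pi$, the increment variance on the right exceeds that on the left by

$$
\tfrac2N\big[(\|u\|^2-\|w\|^2)^2+2(\|u\|\|w\|-\langle u,w\rangle)^2\big].
$$

By (F1), the supremum on the left exceeds its mean by $s$ with probability at most $e^{-Ns^2/4}$.

**(F3) Free approximation [1, Section 2].** Let $H=A_0+\sum_jg_jA_j$, with symmetric $A_j$ and independent standard Gaussians $g_j$. Let $l_j$ be the creation operators on the full Fock space. They satisfy $l_i^*l_j=\delta_{ij}$, and each $l_j^*$ kills the vacuum. Put $H_{\rm free}=A_0\otimes1+\sum_jA_j\otimes(l_j+l_j^*)$, and let $\mathcal E$ be the matrix-valued vacuum expectation. For $z\notin\mathbb R$,

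$$
\big\|\mathbb E(z-H)^{-1}-\mathcal E(z-H_{\rm free})^{-1}\big\|_{\rm op}\le C\,\|\mathrm{Cov}(H)\|_{\rm op}\,\Big\|\sum_{j\ge1}A_j^2\Big\|_{\rm op}\,|\mathrm{Im}\,z|^{-5}.
$$

Here $\mathrm{Cov}(H)$ is the covariance matrix of the entries, and $C$ is absolute.

**Approximate cycles.** Let $k\in\{1,2\}$. For $k=2$, let $\bar a=3-a$ and $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $k=1$, let $\bar a=a$ and $P=1$. Fix admissible denoisers $f_{ia}$ for $i\le N$ and $a\le k$.

For $X\in\mathbb R^{N\times k}$ with columns $x_a$, put $m_a=f_a(x_a)$ and $b_a=\langle f_a'(x_a)\rangle$. Let $M$ have columns $m_a$, and define

$$
Q=M^\top M/N,\qquad B=\operatorname{diag}(b)P,\qquad\mathcal R(X)_a=x_a-Am_{\bar a}+b_{\bar a}m_a .
$$

We call $X$ an *$\varepsilon$-cycle of length $k$* if $\|\mathcal R(X)\|\le\varepsilon$. The map $\mathcal R$ is $O(1)$-Lipschitz.

**Typical arrays.** Fix a closed set $\mathcal G\subset\{Z\in\mathbb R^{N\times k}:\|Z\|\le2\}$ of standard Gaussian measure at least $1/2$. Call $X$ *$\eta$-typical* if $\|XP-ZQ^{1/2}\|\le\eta$ for some $Z\in\mathcal G$.

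We choose $\mathcal G$ so that finitely many prescribed averages $\frac1N\sum_i\phi_i(Z_i;w)$ are within $\eta^2$ of their expectations, uniformly over $w$ in a fixed compact subset of $\mathbb R^k$. This is possible for large $N$ whenever $\phi_i(z;w)$ and its Lipschitz constant in $w$ are $O((1+|z|)^4)$: apply Chebyshev's inequality on a finite net of values of $w$.

For $k=2$, the columns $w_a$ of $Q^{1/2}$ satisfy $|w_a|=\|m_a\|$ and $|w_1-w_2|=\|m_1-m_2\|$. We can therefore arrange that every $\eta$-typical $X$ satisfies

$$
\|x_1-x_2\|=\|m_1-m_2\|+O(\eta),\qquad\frac1N\sum_i\big[\phi_i(X_{ia})-\mathbb E\,\phi_i(\|m_{\bar a}\|Z)\big]=O(\eta) \tag{3}
$$

for finitely many prescribed families of $O(1)$-Lipschitz tests.

## A2 The Underlying Theorem

**Theorem 4 (Approximate Cycles Are Gaussian).** *For all $\eta,c_0>0$ there is $\varepsilon=\varepsilon(\eta,c_0,L,\Lambda)>0$ with the following property. Let $\mathcal B(X)$ be events, jointly measurable in $(X,A)$. Suppose that for each fixed $X$, the event $\mathcal B(X)$ is independent of $AM$ and has probability at most $e^{-c_0N}$. Then w.o.p., for every $\varepsilon$-cycle $X_*$:*

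1. *$X_*$ is $\eta$-typical.*
2. *There is an $\eta$-typical $X$ with $\|X-X_*\|\le\eta$ for which $\mathcal B(X)$ does not occur.*

The events $\mathcal B(X)$ may be empty. They are needed only in Lemma 6.

## A3 Proofs of the Theorems

### A3.1 Proof of Theorem 1

Conjugation by $\operatorname{diag}(\theta)$ preserves the law of $A$, so we assume $\theta=(1,\dots,1)$.

**Step 1: descent.** Let $\mathcal I(m)=\int_0^m\operatorname{artanh}$. As is classical for parallel neural dynamics [17], we use an energy of two consecutive states:

$$
\Phi(m,n)=\langle\mathcal I(m)+\mathcal I(n)\rangle-\langle h,m+n\rangle-\langle m,Wn\rangle-\tfrac{\beta^2}2(1-\|m\|^2)(1-\|n\|^2).
$$

It is symmetric in $(m,n)$ and continuous on the closed cube. With respect to $\langle\cdot,\cdot\rangle$,

$$
\nabla_m\Phi=\operatorname{artanh}m-h-Wn+\beta^2(1-\|n\|^2)m .
$$

Put $\Phi_t=\Phi(m^t,m^{t+1})$, $o_t=\beta^2(1-\|m^t\|^2)$ and $\Delta_t=\|m^{t+1}-m^{t-1}\|$. Substitute $h+Wm^t=\mathcal I'(m^{t+1})+o_tm^{t-1}$ and use $\mathcal I''\ge1$. This gives

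$$
\begin{aligned}
\Phi_{t-1}-\Phi_t&=\big\langle\mathcal I(m^{t-1})-\mathcal I(m^{t+1})-\mathcal I'(m^{t+1})(m^{t-1}-m^{t+1})\big\rangle-\tfrac{o_t}2\Delta_t^2\\
&\ge\tfrac{1-\beta^2}2\Delta_t^2 .
\end{aligned}
$$

For $t\ge1$, the two components of $\nabla\Phi(m^t,m^{t+1})$ are

$$
W(m^{t-1}-m^{t+1})+o_{t+1}m^t-o_{t-1}m^{t-2}\qquad\text{and}\qquad o_t(m^{t+1}-m^{t-1}).
$$

Both have norm $O(\Delta_t+\Delta_{t-1})$. Hence

$$
\|\nabla\Phi(m^t,m^{t+1})\|^2\le C(\Phi_{t-2}-\Phi_t). \tag{4}
$$

**Step 2: approximate critical points lie near the diagonal.** Fix $\eta>0$, and suppose that $\|\nabla\Phi(m_1,m_2)\|\le\varepsilon\le\eta$. Round $\langle m_a\rangle$ to a point $\mu_a$ of a fixed grid of mesh $\varepsilon$. Put

$$
f_a(x)=\tanh(h+J\mu_{\bar a}+\beta x),
$$

and define $x_a$ by $m_a=f_a(x_a)$. These denoisers are admissible with $L=\beta$ and $\Lambda=2$, and $b_a=\beta(1-\|m_a\|^2)$. So $(x_1,x_2)$ is an $O(\varepsilon)$-cycle.

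For small $\varepsilon$, Theorem 4 and a union bound over the grid show that w.o.p. all such pairs satisfy (3). With $p_a=(\langle m_a\rangle,\|m_a\|^2)$, we obtain

$$
p_1=S(p_2)+O(\eta),\qquad p_2=S(p_1)+O(\eta).
$$

Lemma 5 with the plus sign gives $p_1-p_2=O(\eta)$. With the minus sign it then gives $p_a=(\mu^*,q^*)+O(\eta)$. By (3),

$$
\|m_1-m_2\|\le\beta\|x_1-x_2\|+O(\eta)=\beta\|m_1-m_2\|+O(\eta).
$$

Thus $\|m_1-m_2\|=O(\eta)$, and $x_1$ is an $O(\eta)$-cycle of length one for $f_1$.

For an exact fixed point, (3) and $p_a=(\mu^*,q^*)+O(\eta)$ prove the last assertion of the theorem, since $\eta$ is arbitrary.

**Step 3: there is one critical point.** Take $\eta$ small, and apply Lemma 6 to each of the finitely many fields $h+J\mu_2$. We obtain constants $\varepsilon,\rho',c_2>0$ with the following property w.o.p. Whenever $\|\nabla\Phi(p)\|\le\varepsilon$, the function $\Phi$ is $c_2$-strongly convex on the part of the cube within distance $\rho'$ of $p$. Decrease $\varepsilon$ so that $\varepsilon<c_2\rho'/2$.

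Since $\operatorname{artanh}$ diverges at $\pm1$, all zeros of $\nabla\Phi$ lie inside a slightly smaller closed cube, on whose boundary $\nabla\Phi$ points outward. The Brouwer degree of $\nabla\Phi$ is therefore one. Every zero has a positive definite Hessian and contributes $+1$, so there is exactly one zero $p^*$. By symmetry $p^*=(m^*,m^*)$. It is the global minimizer, because the inward derivative of $\Phi$ at the boundary of the cube is $-\infty$.

Suppose $\|\nabla\Phi(p)\|\le\varepsilon$. Strong convexity gives $\Phi>\Phi(p)$ at distance $\rho'$ from $p$. Hence the minimizer over that ball is a critical point, and it equals $p^*$. Consequently,

$$
\|p-p^*\|\le C\|\nabla\Phi(p)\|,\qquad\Phi(p)-\Phi(p^*)\le C\|\nabla\Phi(p)\|^2. \tag{5}
$$

**Step 4: the rate.** Both $m^*$ and $m^t$, for $t\ge1$, have the form $m=\tanh(h+w)$ with $\|w\|\le5$. Coordinatewise,

$$
\mathcal I(m)-hm=wm-\log\cosh(h+w),
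$$

which is within $2|w|$ of $-\log\cosh h$. Thus $e_t=\Phi_t-\Phi(p^*)$ is $O(1)$ for $t\ge1$, uniformly in $h$.

After enlarging $C$, (5) therefore holds at every $(m^t,m^{t+1})$ with $t\ge1$, even when the gradient exceeds $\varepsilon$. By (4), $e_t\le C(e_{t-2}-e_t)$, so $e_t$ decays geometrically. By (4) and (5), so do the gradient and $\|m^t-m^*\|$. ∎

### A3.2 Proof of Theorem 2

The residuals of $X=(x^t,x^{t+1})$ are

$$
x^t-x^{t+2}\qquad\text{and}\qquad\langle f'(x^t)\rangle\big(f(x^{t+1})-f(x^{t-1})\big).
$$

So $X$ is an $\varepsilon$-cycle, and Theorem 4 gives (3). First, $\|x_1-x_2\|\le L\|x_1-x_2\|+O(\eta)$, so $\|x_1-x_2\|=O(\eta)$. Second, include the tests $f_i^2$ in the choice of $\mathcal G$. Then $\|m_2\|$ is an $O(\eta)$-approximate fixed point of the contraction defining $s^*$, so $\|m_2\|=s^*+O(\eta)$. Apply (3) to the $\phi_i$ and rescale $\eta$. ∎

### A3.3 Proof of Theorem 3

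For $h=0$, the map $(m^{t-1},m^t)\mapsto(m^t,m^{t+1})$ fixes the origin. The eigenvalues of its Jacobian there are the roots of $z^2-\lambda z+\beta^2$, where $\lambda$ ranges over the eigenvalues of $W$.

If $\beta>1$, one root has modulus at least $\beta$. If $\beta\le1<J$, then $\lambda_{\max}(W)\to J+\beta^2/J>1+\beta^2$ in probability [12]. The polynomial is then negative at $z=1$ and has a root above one.

In both cases the origin is Lyapunov unstable. Global stability would make it Lyapunov stable, since late iterates would be uniformly close to it and each of the finitely many early iterates is continuous in the start. ∎

### A3.4 Proof of Theorem 4

Fix $r\in(1,2]$ with $rL<1$, and put $\gamma=(1-rL)/2$. For a small $\delta>0$, let

$$
Q_\delta=Q+\delta^2I,\qquad\bar Q=Q+\tfrac{\delta^2}2I,\qquad Y=XP+MB^\top .
$$

Then $Y-AM=\mathcal R(X)P$. Since $\bar Q\succ0$, there is a unique symmetric matrix $K=K(X)$ such that $\Gamma=K+B$ satisfies

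$$
\Gamma\bar Q+\bar Q\Gamma^\top=\frac{M^\top Y+Y^\top M}{2N}. \tag{6}
$$

Let $\mathcal D$ be the deterministic set of $X$ with $\|X\|\le10\Lambda$ for which all eigenvalues of $\Gamma$ have real part in $[-r,r]$. Call $X$ *bad* if it is not $\eta/2$-typical or if $\mathcal B(X)$ occurs. Let $\varphi_\delta$ be the density of $\mathcal N(0,\delta^2I_{Nk})$, and define

$$
\mathcal Z=\int_{\mathcal D}\mathbf 1\{X\text{ is bad}\}\;e^{N\operatorname{tr}B^2/2}\,\varphi_\delta(\mathcal R(X))\,dX .
$$

We show that $\mathcal Z$ is exponentially small, and that an $\varepsilon$-cycle with only bad neighbors would make it larger.

**Step 1: the expected integrand.** For fixed $X$, the expectation $\mathbb E\varphi_\delta(\mathcal R(X))$ is the density at $Y$ of $AM+\delta\xi$, where $\xi$ is an independent standard Gaussian array. This vector has covariance form

$$
\mathcal C(V)=\operatorname{tr}(VQ_\delta V^\top)+\tfrac1N\operatorname{tr}\big((V^\top M)^2\big).
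$$

The second term has rank at most $k^2$. Both $\mathcal C$ and its first term have eigenvalues in $[\delta^2,O(1)]$, so their determinants agree up to a factor independent of $N$. By the variational formula for the inverse of a positive quadratic form, for every $V$ the density is at most

$$
C_\delta\det(2\pi Q_\delta)^{-N/2}\exp\big(-\operatorname{tr}(V^\top Y)+\tfrac12\mathcal C(V)\big).
$$

Choose $V=\Xi Q_\delta^{-1}$, where $\Xi=Y-M\Gamma^\top=XP-MK$. The exponent becomes

$$
-\tfrac12\operatorname{tr}(\Xi Q_\delta^{-1}\Xi^\top)-\tfrac N2\operatorname{tr}\Gamma^2+\tfrac N2\operatorname{tr}\big((Q_\delta^{-1}\Omega)^2\big),\qquad\Omega=\tfrac1NY^\top M-\Gamma Q-Q_\delta\Gamma^\top .
$$

By (6), $\Omega$ is antisymmetric. So is $Q_\delta^{-1/2}\Omega Q_\delta^{-1/2}$, and hence the last trace is nonpositive.

Write $X_i,M_i\in\mathbb R^k$ for the rows, $D_i=\operatorname{diag}(f_{ia}'(X_{ia}))$, and $p_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. We have $\operatorname{tr}B^2-\operatorname{tr}\Gamma^2=-\operatorname{tr}K^2-2\operatorname{tr}(KB)$. For $X\in\mathcal D$, Lemma 7 therefore yields

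$$
e^{N\operatorname{tr}B^2/2}\,\mathbb E\varphi_\delta(\mathcal R(X))\le C_\delta\,e^{-\gamma N\operatorname{tr}K^2}\prod_i\Big[p_{Q_\delta}(PX_i-KM_i)\det(I-PKD_i)\Big]. \tag{7}
$$

**Step 2: change of variables.** Choose $\zeta>0$ small in terms of $\eta$ and $\Lambda$. Assume $\delta\le\zeta$, and put

$$
c_1=\tfrac14\min(c_0,\ \gamma\zeta^2,\ \zeta^2/2).
$$

This constant does not depend on $\delta$.

By Lemma 7, on $\mathcal D$ the pair $(Q,K)$ is bounded and the determinants in (7) are bounded below. Partition $\mathcal D$ according to $(Q,K)$ into a number of cells independent of $N$. In each cell pick a value $(Q_0,K_0)$ that is attained there. Make the cells so small that $\|Q^{1/2}-Q_0^{1/2}\|_{\rm op}\le\zeta$, and that replacing $(Q,K)$ by $(Q_0,K_0)$ changes the right side of (7) by a factor of at most $e^{c_1N/2}$.

The map $X_i\mapsto PX_i-K_0M_i$ has absolute Jacobian determinant $\det(I-PK_0D_i)$. It is injective, since the difference of two images is $(P-K_0D)(X_i-X_i')$ for a diagonal $D$ with entries in $[0,L]$, and this matrix is invertible by Lemma 7. Hence the product in (7), with $(Q_0,K_0)$ frozen, is the pullback of the standard Gaussian density under

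$$
X\mapsto Z'=(XP-MK_0)(Q_0+\delta^2I)^{-1/2}.
$$

In particular, its integral is at most one. Apart from the factor $C_\delta e^{c_1N/2}$, a cell contributes to $\mathbb E\mathcal Z$ as follows.

- The events $\mathcal B(X)$ contribute at most $e^{-c_0N}$, by their independence from $AM$.
- If $\operatorname{tr}K_0^2>\zeta^2$, the whole cell contributes at most $e^{-\gamma\zeta^2N}$.
- Suppose $\operatorname{tr}K_0^2\le\zeta^2$. If $Z'$ is within $\zeta$ of some $Z\in\mathcal G$, then $\|XP-ZQ^{1/2}\|=O(\zeta)\le\eta/2$. By (F1), the atypical points therefore contribute at most $e^{-\zeta^2N/2}$.

Thus $\mathbb E\mathcal Z\le e^{-3c_1N}$ for large $N$. By Markov's inequality, w.o.p.

$$
\mathcal Z\le e^{-2c_1N}. \tag{8}
$$

**Step 3: each approximate cycle has substantial weight.** Choose $\iota>0$ small in terms of $c_1,r,L,\Lambda$. Then choose $\delta\le\min(\iota,\zeta)$ small, and put $\varepsilon=\delta^2$. Fix a matrix $A$ that satisfies (8), the bound $\|A\|_{\rm op}\le1+r$, and the conclusion of Lemma 8 with tolerance $\iota$.

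Let $X_*$ be an $\varepsilon$-cycle, with associated $M_*$, $b_*$ and $B_*$. Identify arrays with vectors by stacking columns. Take $D$, $\mathcal J$ and $T$ from Lemma 8 for $d=f'(X_*)$, and set $X=X_*+\delta T\xi$ with $\xi$ standard Gaussian.

For large $N$, with probability at least $1/2$ over $\xi$, we have $\|\xi\|\le2$ and

$$
\begin{gathered}
\|X-X_*\|=O(\delta),\qquad\|M-M_*-\delta DT\xi\|=O(\delta^2),\qquad|b-b_*|=O(\delta^2),\\
\|\mathcal R(X)-\delta\xi\|=O(\iota\delta),\qquad\tfrac1NM^\top\xi=\delta\operatorname{diag}(b_*)+O(\iota\delta).
\end{gathered} \tag{9}
$$

The first line follows from Taylor's theorem and Markov's inequality. The entries of $T\xi$ have bounded fourth moments, and the linear term of $b-b_*$ is centered with variance $O(\delta^2/N)$. The first line implies

$$
\mathcal R(X)=\mathcal R(X_*)+\delta(I-\mathcal JD)T\xi+O(\delta^2),
$$

so Lemma 8(a) gives the fourth estimate. For the fifth, $M_*^\top\xi/N$ and $(DT\xi)^\top\xi/N$ have variance $O(1/N)$. The former is centered, and Lemma 8(c) gives the mean of the latter.

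We check that (9) implies $X\in\mathcal D$. The bound $\|X\|\le10\Lambda$ follows from the definition of $\mathcal R$. For a unit vector $v\in\mathbb R^k$, the identity $Y=AM+\mathcal R(X)P$ gives

$$
|\langle Mv,Yv\rangle|\le(1+r)\|Mv\|^2+(L+O(\iota))\delta^2+O(\iota\delta)\|Mv\|\le2r\,v^\top\bar Qv .
$$

By (6), $-2r\bar Q\preceq\Gamma\bar Q+\bar Q\Gamma^\top\preceq2r\bar Q$. Testing this on a left eigenvector of $\Gamma$ shows that the eigenvalue has real part in $[-r,r]$.

The density of $X$ is $\varphi_\delta(\delta\xi)/\det T$. By (9) and Lemma 8(b),

$$
e^{N\operatorname{tr}B^2/2}\varphi_\delta(\mathcal R(X))\ge e^{-O(\iota)N}\,\frac{\varphi_\delta(\delta\xi)}{\det T}.
$$

If every $X$ satisfying (9) were bad, we would have $\mathcal Z\ge\frac12e^{-O(\iota)N}$, contradicting (8). So some $X$ within $O(\delta)$ of $X_*$ is not bad. This proves the second assertion. For small $\delta$, the first follows by uniform continuity of $X\mapsto Q^{1/2}$. ∎

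### A3.5 Lemmata Required for the Proofs

#### A3.5.1 Lemmata for Theorem 1: state evolution and local convexity

**Lemma 5 (Mean and Variance Mapping).** *For $0<\beta<1$, $0\le J<1$ and either sign,*

$$
|p-p'|\le C\,\big|p-p'\pm(S(p)-S(p'))\big| .
$$

*In particular, $S$ has exactly one fixed point.*

*Proof.* Gaussian integration by parts shows that the Jacobian of $S$ is

$$
\begin{pmatrix}Ju&-\beta^2\nu\\2J\nu&\beta^2\chi\end{pmatrix}.
$$

Here $u$, $\nu$ and $\chi$ are the averages, over $i$ and $Z$, of $1-U_i^2$, $\theta_iU_i(1-U_i^2)$ and $(1-U_i^2)(1-3U_i^2)$. All three lie in $[-1,1]$. The average $\bar S$ of the Jacobian along the segment from $p'$ to $p$ has the same form, so

$$
\det(I\pm\bar S)=(1\pm Ju)(1\pm\beta^2\chi)+2J\beta^2\nu^2\ge(1-J)(1-\beta^2).
$$

This proves the inequality, and hence uniqueness. Brouwer's theorem gives existence. ∎

The next proof uses conditioning and Gaussian comparison with both signs of the matrix, as in [6].

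**Lemma 6 (Local Convexity).** *Let $\theta=(1,\dots,1)$. There are $\varepsilon_1,\rho,c_2>0$, depending only on $\beta$ and $J$, such that the following holds w.o.p. for each fixed $h'\in\mathbb R^N$. If $x_*$ is an $\varepsilon_1$-cycle of length one for $f(x)=\tanh(h'+\beta x)$, then $\nabla^2\Phi\succeq c_2I$ at every $(n_1,n_2)$ in the open cube with $\|n_a-f(x_*)\|\le\rho$.*

*Proof.* **Reduction.** Take tolerances $\eta\le\rho$ and $\varepsilon_1\le\eta$. Let $x$ be the point supplied by the second assertion of Theorem 4, for events $\mathcal B(x)$ defined below. It is an $O(\eta)$-cycle. Put $m=f(x)$, $q=\|m\|^2$ and $d=1-m^2$. The Hessian form at $(n_1,n_2)$ is

$$
\sum_a\Big[\Big\langle\frac{v_a^2}{1-n_a^2}\Big\rangle+\beta^2(1-\|n_{\bar a}\|^2)\|v_a\|^2\Big]-2\langle v_1,Wv_2\rangle-4\beta^2\langle n_1,v_1\rangle\langle n_2,v_2\rangle .
$$

It can only decrease if both denominators are replaced by their coordinatewise maximum $d'$. This vector satisfies $d'\in(0,1]^N$ and $\|d'-d\|\le8\rho$. Replacing $n_a$ by $m$ in the other terms costs $O(\rho)$.

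In the variables $(v_1\pm v_2)/\sqrt2$ the form now splits. It suffices to show, for $\sigma=\pm1$, all $\|v\|=1$ and all such $d'$, that

$$
\sigma\big(\langle v,Wv\rangle+2\beta^2\langle m,v\rangle^2\big)-\langle v^2/d'\rangle-\beta^2(1-q)\le-c, \tag{10}
$$

where $c>0$ does not depend on the small parameters $\eta$ and $\rho$.

**Small $q$.** By (F2), w.o.p. $\lambda_{\max}(W)$ exceeds $\max_{s\in[0,1]}[2\beta s+J(1-s^2)]$ by an arbitrarily small constant at most. Now

$$
2\beta s+J(1-s^2)=1+\beta^2-(s-\beta)^2-(1-J)(1-s^2)<1+\beta^2 .
$$

Also $\lambda_{\min}(W)\ge-\beta\|A\|_{\rm op}$. So $\|W\|_{\rm op}\le1+\beta^2-c'$ w.o.p. This gives (10) for $q\le q_0$, where $q_0=q_0(\beta,J)>0$.

**Conditioning.** Let $x$ be $\eta$-typical with $q>q_0$, so $x=\sqrt q\,z+O(\eta)$ for some $z\in\mathcal G$. Put

$$
\nu=\langle dm\rangle,\qquad e=\langle dm^2\rangle,\qquad\chi=\langle d(1-3m^2)\rangle .
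$$

Include among the tests $z^4$ and $z^j\tanh^l(h_i'+\beta wz)$, for $j\le2$, $l\le4$ and $w\in[0,1]$. Then $\|z^2\|\le2$, and Gaussian integration by parts gives, up to $O(\eta)$,

$$
\begin{aligned}
\langle mz\rangle&=\beta\sqrt q\,(1-q),&\langle dz\rangle&=-2\beta\sqrt q\,\nu,\\
\langle dmz\rangle&=\beta\sqrt q\,\chi,&\langle dz^2\rangle&=1-q-2\beta^2q\chi .
\end{aligned} \tag{11}
$$

Let $\Pi$ project onto $m^\perp$, and put $s=\langle m,v\rangle$. If $x$ is an $O(\eta)$-cycle, then $Am=x+\beta(1-q)m+O(\eta)$. By (11), $\langle m,Am\rangle=2\beta q(1-q)+O(\eta)$. Therefore

$$
\langle v,Av\rangle=\langle\Pi v,A\Pi v\rangle+2(s/q)\langle x,v\rangle+O(\eta).
$$

Substitute this expression, without its error term, into the left side of (10). Let $\Theta_\sigma(x)$ be the supremum of the result over $v$ and $d'$. For fixed $x$, it depends on $A$ only through $\Pi A\Pi$, which is independent of $Am$. We claim that

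$$
\mathbb E\,\Theta_\sigma(x)\le-c_3+O(\rho),\qquad c_3=\tfrac12(1-\beta)^2(1-\beta^2)(1-J). \tag{12}
$$

Granting (12), define $\mathcal B(x)=\{\max_\sigma\Theta_\sigma(x)>-c_3/2\}$ for $\eta$-typical $x$ with $q>q_0$. Let $\mathcal B(x)$ be empty otherwise. For small $\rho$, these events have probability at most $e^{-c_0N}$ by (F2). Theorem 4 then yields (10).

**Proof of (12).** Apply (F2) and put $y=\|\Pi v\|g+\sigma(s/\sqrt q)z$. With probability tending to one, $\|g^2\|\le2$, and the inner products of $g$ and $g^2-1$ with $1,m,z,d,dm,dz$ are at most $\eta$ in absolute value. The complementary event contributes $o(1)$, because the objective is at most $O(1+\|g\|)$. The identities below hold on the good event, up to $O(\rho)$.

The comparison objective is

$$
2\beta\langle y,v\rangle-\langle v^2/d'\rangle-\beta^2(1-q)+\sigma\big(J\langle v\rangle^2+2\beta^2s^2\big).
$$

We have $\|\Pi v\|^2=1-s^2/q$ and $\|y^2\|=O(1)$. So (11) gives

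$$
\|y\|=1,\qquad\langle d'y^2\rangle=1-q-2\beta^2s^2\chi,\qquad\langle d'my\rangle=\sigma\beta s\chi,\qquad\langle d'y\rangle=-2\sigma\beta s\nu .
$$

Complete the square with $w=v-\beta d'y$. The objective becomes

$$
-\langle w^2/d'\rangle+2\sigma\beta^2s^2(1-\sigma\beta^2\chi)+\sigma J\langle v\rangle^2,
$$

where

$$
\|w\|\ge1-\beta,\qquad\langle m,w\rangle=s(1-\sigma\beta^2\chi),\qquad\langle v\rangle=\langle w\rangle-2\sigma\beta^2s\nu .
$$

For $\sigma=-1$, the objective is at most $-(1-\beta)^2$.

For $\sigma=1$, put $\tau=2\beta^2/(1-\beta^2\chi)$ and $\tilde w=w/\sqrt{d'}$. The objective is

$$
-\|\tilde w\|^2+\big\langle\sqrt{\tau d'}\,m,\tilde w\big\rangle^2+\big\langle\sqrt{Jd'}\,(1-\tau\nu m),\tilde w\big\rangle^2 .
$$

The two vectors paired with $\tilde w$ have Gram matrix

$$
\mathsf G=\begin{pmatrix}\tau e&\sqrt{\tau J}\,\nu(1-\tau e)\\\sqrt{\tau J}\,\nu(1-\tau e)&J(1-q-2\tau\nu^2+\tau^2\nu^2e)\end{pmatrix}.
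$$

Since $\chi+2e=\langle d^2\rangle$,

$$
1-\tau e=\frac{1-\beta^2\langle d^2\rangle}{1-\beta^2\chi}\ge\frac{1-\beta^2}2,\qquad\det(I-\mathsf G)=(1-\tau e)\big(1-J(1-q)+J\tau\nu^2\big).
$$

So $0\prec I-\mathsf G\preceq I$. Its smallest eigenvalue is at least its determinant, which is at least $(1-\beta^2)(1-J)/2$. Together with $\|\tilde w\|\ge\|w\|$, this proves (12). ∎

#### A3.5.2 Lemmata for Theorem 4: two determinant bounds

**Lemma 7 (Main Determinant Inequality).** *Let $r\in[1,2]$ with $rL<1$. Let $D_1,\dots,D_N$ be diagonal $k\times k$ matrices with entries in $[0,L]$ and average $\operatorname{diag}(b)$, and put $B=\operatorname{diag}(b)P$. Let $K$ be symmetric, and suppose that all eigenvalues of $K+B$ have real part in $[-r,r]$.*

*Then $K=O(1)$, and $\det(I-PKD)\ge(1-rL)^2$ for every diagonal $D$ with entries in $[0,L]$. Moreover,*

$$
-\frac1N\sum_i\log\det(I-PKD_i)-\operatorname{tr}(KB)\le\frac{rL}2\operatorname{tr}K^2 . \tag{13}
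$$

*Proof.* The case $k=1$ follows from the case $k=2$, applied to $D_iI_2$ and $K\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Positivity of $1-KD$ then follows by continuity from $D=0$. So let $k=2$, and write

$$
K=r\begin{pmatrix}\alpha&\kappa\\\kappa&\alpha'\end{pmatrix},\qquad s=\frac{|\alpha+\alpha'|}2,\qquad u_a=\frac{b_a}r,\qquad\lambda=rL .
$$

By symmetry, assume $1\ge u_1\ge u_2\ge0$.

**The spectral constraint.** The trace of $K+B$ gives $s\le1$. The inequalities $\det(rI\pm(K+B))\ge0$ give

$$
(\kappa+u_1)(\kappa+u_2)+\tfrac14(\alpha-\alpha')^2\le(1-s)^2 . \tag{14}
$$

Hence $K=O(1)$ and $\kappa+s+u_2\le1$. For the latter, use (14) if $\kappa+u_2\ge0$, and $s\le1$ otherwise.

**Reduction to corners.** Let $D=L\operatorname{diag}(y)$ with $y\in[0,1]^2$. Since $\alpha\alpha'\le s^2$,

$$
\det(I-PKD)\ge p(y):=(1-\lambda\kappa y_1)(1-\lambda\kappa y_2)-\lambda^2s^2y_1y_2 .
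$$

The function $p$ is affine in each variable. Its corner values are $1$, $1-\lambda\kappa$ (twice), and $(1-\lambda(\kappa+s))(1-\lambda(\kappa-s))$. All are at least $(1-\lambda)^2$, which proves the lower bound on the determinant.

Let $\psi(t)=-\log(1-t)-t$. The function $-\log p(y)-\lambda\kappa(y_1+y_2)$ is convex in each variable. It is therefore at most its interpolation from the corners,

$$
(y_1+y_2)\psi(\lambda\kappa)+y_1y_2\big[\psi(\lambda(\kappa+s))+\psi(\lambda(\kappa-s))-2\psi(\lambda\kappa)\big].
$$

The bracket is nonnegative by convexity of $\psi$, so we may replace $y_1y_2$ by $y_2$. The average of $y_a$ over $i$ is $ru_a/L$.

Put $\omega(t)=(1-\max(t,0))^{-2/3}$. Then $\psi(t)\le\omega(t)t^2/2$ for all $t<1$. For $t\le0$ this is elementary. For $t>0$, the power series of $2\psi(t)/t^2$ and $\omega(t)$ both start with 1, and their successive coefficient ratios satisfy $\frac{j+2}{j+3}\le\frac{j+2/3}{j+1}$.

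It follows that the left side of (13) is at most $r^3LV$, where

$$
V=\frac{u_1-u_2}2\,\omega(\kappa)\kappa^2+\frac{u_2}2\Big[\omega(\kappa+s)(\kappa+s)^2+\omega(\kappa-s)(\kappa-s)^2\Big].
$$

Here and below, terms with coefficient zero are omitted. Since $\frac12\operatorname{tr}K^2\ge r^2(\kappa^2+s^2)$, it remains to prove $V\le\kappa^2+s^2$. We may assume $u_1>0$.

**Case $\kappa\le0$.** We have $u_2\,\omega(\kappa+s)\le u_2^{1/3}\le1$ and $\kappa^2\le(\kappa-s)^2$. Hence

$$
V\le\tfrac12(\kappa+s)^2+\tfrac{u_1}2(\kappa-s)^2\le\kappa^2+s^2 .
$$

**Case $\kappa>0$.** Put $e=(u_1-u_2)/2$ and $\bar u=(u_1+u_2)/2$, and define

$$
c(t)=\sqrt{(t+u_1)(t+u_2)}-t,\qquad F(t)=e(1-t)^{-2/3}+u_2\,c(t)^{-2/3}.
$$

By (14), $1-\kappa-s\ge c(\kappa)$ and $\kappa\le t_1:=\sqrt{1+e^2}-\bar u$. Thus $V\le(\kappa^2+s^2)F(\kappa)$. Since $c$ is concave, $F$ is convex on $[0,t_1]$, so it suffices to bound $F$ at the endpoints.

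At $t=0$, with $a=u_2/u_1\in[0,1]$,

$$
F(0)=u_1\frac{1-a}2+u_1^{1/3}a^{2/3}\le\frac{1-a}2+\frac{1+2a}3\le1 .
$$

At $t=t_1$ we have $c(t_1)=1-t_1$, so $F(t_1)=\bar u(1-t_1)^{-2/3}$. Since $e\le\min(\bar u,1-\bar u)$,

$$
1-t_1\ge\bar u-\frac{e^2}2\ge\frac{\bar u(1+\bar u)}2\ge\bar u^{3/2}.
$$

Hence $F(t_1)\le1$. ∎

For $d\in[0,L]^{N\times k}$, let $D$ be the corresponding $kN\times kN$ diagonal matrix. Put $b_a=\langle d_a\rangle$ and $B=\operatorname{diag}(b)P$, and define

$$
\mathcal J=A-b_1I\quad(k=1),\qquad\mathcal J=\begin{pmatrix}-b_2I&A\\A&-b_1I\end{pmatrix}\quad(k=2).
$$

When $d$ depends on $A$, the matrix $I-\mathcal JD$ need not be invertible. The next lemma supplies a substitute for its inverse. The use of creation operators to factor the free model follows Lehner [15].

**Lemma 8 (Uniform Approximate Inverse).** *For every $\iota>0$, w.o.p. the following holds for all $d$ simultaneously. There is a matrix $T$ with $\|T\|_{\rm op}\le C(L)$ such that:*

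- *(a) $\|(I-\mathcal JD)T-I\|_F\le\iota\sqrt N$;*
- *(b) $\det T\ge\exp(-\frac N2\operatorname{tr}B^2-\iota N)$;*
- *(c) the $k\times k$ matrix of block traces of $DT/N$ is within $\iota$ of $\operatorname{diag}(b)$.*

*Proof.* Put $H=I-D^{1/2}\mathcal JD^{1/2}$, $\lambda_0=(1-L)^2/2$ and $g(\lambda)=1/\max(\lambda,\lambda_0)$. Define

$$
T=I+\mathcal JD^{1/2}g(H)D^{1/2},\qquad F=I-Hg(H)\succeq0 .
$$

Direct multiplication and Sylvester's determinant identity give

$$
\begin{gathered}
(I-\mathcal JD)T=I-\mathcal JD^{1/2}FD^{1/2},\qquad DT=D^{1/2}(g(H)+F)D^{1/2},\\
\det T=\det(g(H)+F)\ge\det g(H).
\end{gathered}
$$

So it suffices to prove the following, uniformly in $d$ and with an error that is an arbitrarily small multiple of $N$:

$$
\operatorname{tr}F^2\approx0,\qquad\operatorname{tr}\log g(H)\approx-\tfrac N2\operatorname{tr}B^2,\qquad\operatorname{tr}(\Delta g(H))\approx\operatorname{tr}\Delta . \tag{15}
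$$

Here $\Delta=D^{1/2}(e_ae_{a'}^\top\otimes I_N)D^{1/2}$ for $a,a'\le k$.

**Uniformity.** When $\|A\|_{\rm op}\le3$, the spectrum of $H$ lies in $[-2,5]$. Modify the three spectral functions outside this interval so that they are Lipschitz and compactly supported. A scalar Lipschitz function is Lipschitz on symmetric matrices in the Frobenius norm. Hence each trace in (15), divided by $N$, is $O(1/N)$-Lipschitz in the entries of $G$.

By (F1), a fixed deviation from the mean has probability at most $2e^{-cN^2}$. When $\|A\|_{\rm op}\le3$, the normalized traces are also $O(1)$-Lipschitz in $\sqrt d$ for the supremum norm. A net of size $e^{O(N)}$ therefore reduces (15) to expectations at deterministic $d$.

**Expectations.** Let $\mathsf X=D^{1/2}(P\otimes A)D^{1/2}=\sum_jg_jA_j$ and $E=\mathbb E\mathsf X^2=\sum_jA_j^2$. For a vector $u$,

$$
\mathbb E[A\operatorname{diag}(u)A]=\langle u\rangle I+\operatorname{diag}(u)/N .
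$$

It follows that $H=I-\mathsf X+E+O(1/N)$ in operator norm, and that

$$
\|E\|_{\rm op}\le L^2+1/N,\qquad\operatorname{tr}E=N\operatorname{tr}B^2+O(1).
$$

Also $\|\mathrm{Cov}(\mathsf X)\|_{\rm op}=O(1/N)$. Resolvent functions span a dense subspace of $C_0(\mathbb R)$. By (F3), we may therefore compute the expected traces in the free model, with error $o(N)$ uniformly in $d$.

Let $\ell=\sum_jA_j\otimes l_j$, so that $\ell^*\ell=E\otimes1$. For $s\in[0,1]$ define

$$
H_s=(I-s\ell)^*(I-s\ell)=I-s(\ell+\ell^*)+s^2E .
$$

The free model is $H_1$. For large $N$ its spectrum lies in $[\lambda_0,4]$, which gives the first estimate in (15).

Next, $H_s^{-1}=(I-s\ell)^{-1}(I-s\ell^*)^{-1}$ and $\ell^*$ kills the vacuum, so $\mathcal EH_s^{-1}=I$. This gives the third estimate.

Finally, $s\,\partial_sH_s=H_s-I+s^2E$. The functional $\operatorname{tr}\circ\,\mathcal E$ is tracial on the algebra generated by the matrices and the operators $l_j+l_j^*$. Therefore

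$$
\partial_s\operatorname{tr}\mathcal E\log H_s=\frac1s\operatorname{tr}\mathcal E\big[I-H_s^{-1}+s^2H_s^{-1}E\big]=s\operatorname{tr}E .
$$

Integrating over $[0,1]$ gives the second estimate. ∎

## A4 References

1. A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
2. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
3. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 2014.
4. A. Bray, M. Moore. Metastable states in spin glasses. *J. Phys. C*, 1980.
5. M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.*, 2024.
6. M. Celentano, Z. Fan, S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.*, 2023.
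7. Y. Chen, Y. Shen, X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.
8. Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.
9. D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.
10. A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*, 2022.
11. Z. Fan, S. Mei, A. Montanari. TAP free energy, spin glasses and variational inference. *Ann. Probab.*, 2021.
12. D. Féral, S. Péché. The largest eigenvalue of rank one deformation of large Wigner matrices. *Commun. Math. Phys.*, 2007.
13. S. Gufler, A. Schertzer, M. Schmidt. On the concavity of the TAP free energy in the SK model. *Stochastic Process. Appl.*, 2023.
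14. B. Huang, M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv preprint, 2023.
15. F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
16. G. Li, W. Fan, Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. *PNAS*, 2023.
17. C. Marcus, R. Westervelt. Dynamics of iterated-map neural networks. *Phys. Rev. A*, 1989.
18. A. Montanari, R. Venkataramanan. Estimation of low-rank matrices via approximate message passing. *Ann. Statist.*, 2021.
19. D. Thouless, P. Anderson, R. Palmer. Solution of "Solvable model of a spin glass". *Philos. Mag.*, 1977.
20. R. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 2000.
21. Y. Zhang, H. C. Ji, R. Venkataramanan, M. Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240, 2026.
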